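# Motion Planning for Unit-Ball Robots in $\mathbb{R}^d$, $d\geqslant 3$, Is PSPACE-Complete with Two Missing Revolving Areas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solomon and Halperin showed that motion planning for unit-ball robots among polyhedral obstacles in $\mathbb{R}^d$ is tractable when every start and target position has a *revolving area*: a ball of radius 2 that contains the robot and avoids the obstacles and the robots at all other such positions. We determine how many positions can be exempted from this assumption, for every fixed $d\geqslant 3$. Their method tolerates one exception. We prove that with two exceptions the problem is PSPACE-complete, and that solvable instances can require paths of exponential total length. This holds even if the other revolving areas are pairwise disjoint and centered at their positions, and even if the robots are unlabeled. The main ingredient is a workspace in which two touching balls can travel arbitrarily far, passing through revolving areas, but cannot be separated along the way. The pair acts as a piston that drives all the other robots out of their revolving areas. The planar case remains open.

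## 1 Introduction

In multi-robot motion planning we are given several robots in a workspace with obstacles, and we have to bring each robot from its start position to its target position without collisions. The problem is intractable in general.

For unit balls, two restrictions are known to make it tractable. One is to bound the number of robots. The other is to give every robot some room at its start and at its target. It is natural to hope that the two can be combined, since in a large fleet a few robots may well be parked in tight spots. We show that in three or more dimensions they cannot, unless P = PSPACE.

### 1.1 Previous Work

Schwartz and Sharir [10] solved the problem in polynomial time for any constant number of robots, and Canny [5] placed the general problem in PSPACE. Hardness for PSPACE was proved by Hopcroft et al. [9] for rectangles, by Hearn and Demaine [8] for dominoes, and by Abrahamsen et al. [1] for unit discs in a polygon with holes. Zhang et al. [12] proved it for discs confined to the edges of a plane graph. These reductions place an unbounded number of robots in tight spots from the outset.

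Solomon and Halperin [11] introduced revolving areas. They proved, for every $d\geqslant2$, that if all positions have one, then a solution exists whenever each robot has a path of its own. In the plane, Agarwal et al. [4] approximated the optimal total length in this model within a constant factor, and proved APX-hardness for weakly monotone plans. Farhana et al. [6] showed that labeled discs need no separation beyond disjointness when all positions are at distance 2 from the obstacles. They also gave unsolvable instances for every smaller distance. Pairs of discs that block each other in place appear in the unsolvable instances of [3,6].

We know of no earlier hardness result for feasibility in which all but a bounded number of positions have revolving areas.

### 1.2 Contribution

Call a start or target position *cramped* if it has no revolving area. For every fixed $d\geqslant3$ we obtain a sharp threshold.

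- With at most one cramped position, feasibility can be decided in polynomial time. This is an observation about the algorithm of [11] (Proposition 1).
- With at most two cramped positions, both of them start positions, feasibility is PSPACE-complete (Theorem 1).

Hence, unless P = PSPACE, the algorithm of [11] has no extension with running time $(m+n)^{f(k)}$ for $m$ robots, a workspace of size $n$ and $k$ cramped positions. We also show, unconditionally, that two cramped positions can force exponentially long paths, although the individual paths are short (Theorem 2).

The difficulty is that two robots are a local disturbance. They are close to only a constant number of revolving areas at a time, and a robot in a revolving area can always give way to a single passing robot. We therefore lock the two robots together in a screw-like track, so that they visit every revolving area as a pair and empty it.

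**Remark** Our instances have tight passages, which the model of [11] allows, since it assumes room only at the start and target positions. The construction needs three dimensions, and we claim no hardness in the plane.

## 2 Framework

### 2.1 Preliminaries and Assumptions

We use the notation of [11]. The dimension $d$ is fixed. The workspace $\mathcal W\subseteq\mathbb R^d$ is a closed polyhedral set of complexity $n$, and all input coordinates are rational. We write $\mathcal D_q$ for the open unit ball centered at $q$, and $\mathcal F=\{q:\mathcal D_q\subseteq\mathcal W\}$ for the free space. Robots move continuously in $\mathcal F$, with their centers at mutual distance at least 2. Robot $i$ has to get from $s_i$ to $t_i$, and the $2m$ positions are distinct. In the unlabeled version, any robot may end at any target.

A *revolving area* of a position $z$ is an open ball of radius 2 in $\mathcal W$ that contains $\mathcal D_z$ and is disjoint from $\mathcal D_y$ for every other start or target position $y$.

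The *axis* is the line $\mathbb Re_1$, and the *height* of a point is its first coordinate. We identify $\mathbb R^3$ with the span of $e_1,e_2,e_3$. We denote by $B_r$ the closed ball of radius $r$ about the origin, and by $\oplus$ the Minkowski sum.

For a Boolean formula $\Phi$, let $G(\Phi)$ be the graph of its satisfying assignments, where two assignments are adjacent if they differ in one variable. We use two results of Gopalan et al. [7, Theorems 2.9 and 2.10].

- Given a 3-CNF formula $\Phi$ and satisfying assignments $\alpha,\beta$, it is PSPACE-complete to decide whether they are connected in $G(\Phi)$.
- There are 3-CNF formulas with $v$ variables for which a component of $G(\Phi)$ has diameter $2^{\Omega(\sqrt v)}$.

We may assume that each clause has three distinct variables. To achieve this, delete tautologies and replace each short clause by all its extensions with one or both of two new variables. This only multiplies $G(\Phi)$ by a 4-cycle.

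### 2.2 A Single Cramped Position

**Proposition 1.** *A labeled instance with at most one cramped position is solvable if and only if $s_i$ and $t_i$ are connected in $\mathcal F$ for every $i$. This can be decided in polynomial time.*

*Proof.* By reversing time and renumbering, we may assume that only $s_1$ is possibly cramped. The algorithm of [11, Sections 2.3–2.5] moves the robots one after the other, in any prescribed order. It uses the revolving area of a position only when a robot waits there during the turn of another robot. If robot 1 goes first, this never happens at $s_1$. The condition involves only single robots, so it can be tested in polynomial time [10]. ∎

### 2.3 Construction Overview

Robots 1 and 2, whose start positions are cramped, form the *piston*. The other robots are the *residents*. All revolving areas lie along the axis, inside a long barrel.

The piston starts at the low end of the barrel and can separate only at the high end. No resident can get past it. Consequently, at some moment all residents are beyond the high end, in a region that we call the *garage*. The garage is built from $(\Phi,\alpha,\beta)$, and it can receive all the residents exactly when $\alpha$ and $\beta$ are connected.

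In Section 3 we describe the construction. In Sections 4 and 5 we analyze the piston and the garage, and in Section 6 we derive the theorems.

## 3 The Construction

We first specify a set $X$ of intended positions for the centers of the robots. We then take the workspace to be a polyhedral approximation of $X\oplus B_1$.

### 3.1 The Track

A *track* consists of a midpoint $\mu(\theta)\in\mathbb R^3$ and a unit direction $u(\theta)\in\mathbb R^3$, for $\theta\in\mathbb R$. Its two *rails* and two *poles* are
$$a=\mu+u,\qquad b=\mu-u,\qquad \hat a=\mu+2u,\qquad \hat b=\mu-2u .$$
Robots at $a(\theta)$ and $b(\theta)$ touch each other, and the poles are their outermost points.

Let $h$ be the continuous function with $h(\theta+2\pi)=h(\theta)+4$ that vanishes on $[-\frac12,\frac12]$ and is linear on $[\frac12,2\pi-\frac12]$. The *ideal track* is the double helix
$$\mu_0=h(\theta)e_1,\qquad u_0=(0,\cos\theta,\sin\theta).$$
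The intervals $[-\frac12,\frac12]+2\pi j$ are called *flat*.

The ideal track cannot be used as it is. When $\mu_0$ is the center of a revolving area, both robots lie inside the area and can turn freely. The following proposition provides a small detour that prevents this.

**Proposition 2.** *There is a continuous track, with $u(\theta+2\pi)=u(\theta)$ and $\mu(\theta+2\pi)=\mu(\theta)+4e_1$, whose rails consist of finitely many efficiently computable arcs per period, such that:*

(a) *$\|\mu-\mu_0\|+2\|u-u_0\|\leqslant10^{-3}$. Outside the flat intervals, $u=u_0$ and $\mu$ ascends the axis with speed in $(0,1)$. Also, $\mu(-\pi)=-2e_1$.*

(b) *Every $\theta$ has a neighborhood in which $\|a(\theta')-b(\theta'')\|<2$ for all $\theta'\ne\theta''$.*

(c) *For $\theta'\neq\theta$, both $\|\hat a(\theta)-a(\theta')\|$ and $\|\hat b(\theta)-b(\theta')\|$ exceed 1. For all $\theta,\theta'$, both $\|\hat a(\theta)-b(\theta')\|$ and $\|\hat b(\theta)-a(\theta')\|$ exceed 1.*

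(d) *Every pole is at distance greater than 2 from every point $4je_1$, $j\in\mathbb Z$.*

The proof is given in the appendix.

We end the track at $\theta=-\pi$, where $a=(-2,-1,0)$ and $b=(-2,1,0)$. There we attach two *release arcs*
$$\{(-2-2\sin\psi,\ \pm(1-2\cos\psi),\ 0):0\leqslant\psi\leqslant\pi/3\}.$$
Each leads from the end of one rail to the axis, at distance 2 from the end of the other rail.

### 3.2 The Garage

The garage is based on a grid of *sites* $(i,j)$, with columns $0\leqslant i\leqslant I$ and rows $0\leqslant j\leqslant K$, where $K$ is even. Rows and columns of touching robots transmit signals independently through their crossings, an idea used for squares in [1,2].

The odd rows are *spacers*. Rows $0$ and $K$ are control rows. The remaining even rows are one for each literal and one *auxiliary* row for each clause. If the literals of a clause are $\ell_1,\ell_2,\ell_3$ in increasing row order, then its auxiliary row lies between the rows of $\ell_2$ and $\ell_3$.

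The columns are, from left to right: the *trunk* (column 0), a *start* column, a *goal* column, two columns for each clause, and one column for each variable.

Let $N=(I+1)(K+1)$ and $\varepsilon=1/(CN)$, where $C$ is a sufficiently large absolute integer constant. The garage lies in the plane $\Pi$ spanned by $e_1,e_2$. We give a point $q$ the coordinates
$$x=q_1-\tfrac1{10},\qquad y=q_2-\sqrt3+\varepsilon .$$
Its *local coordinates* $(\xi,\eta)$ at site $(i,j)$ are defined by $(x,y)=(2i+\varepsilon\xi,\ 2j+\varepsilon\eta)$.

Start with the union of the row strips $[0,2I+\varepsilon]\times[2j,2j+\varepsilon]$ and the trunk strip $[0,\varepsilon]\times[0,2K+\varepsilon]$. At site $(0,0)$, remove the square $0<\xi,\eta<2$. This leaves a *left arm* ($\xi=0$) and a *bottom arm* ($\eta=0$).

Next we cut notches. A *notch* at a site has an interval $J\subset[0,1]$ and a *demand* $\chi\in\{0,1\}$. It removes the points with $\eta\in J$ and $-1<\xi<1$ if $\chi=1$, and the points with $\eta\in J$ and $0<\xi<2$ if $\chi=0$. Thus, for $0\leqslant\xi\leqslant1$, it enforces
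$$\eta\in J\ \Longrightarrow\ \xi=\chi .$$
The notches are as follows.

| Column | Row | $J$ | $\chi$ |
|---|---|---|---|
| trunk | $K$ | $(0,1]$ | 1 |
| start | $K$ | $(0,1]$ | 0 |
| | each literal true in $\alpha$ | $[0,1)$ | 1 |
| goal | $0$ | $[0,1)$ | 0 |
| | each literal true in $\beta$ | $(0,1]$ | 1 |
| $k$'th column of a clause, $k=1,2$ | $\ell_k$ | $[0,\frac12)$ | 1 |
| | auxiliary | $(0,1)$ | $2-k$ |
| | $\ell_3$ | $(\frac12,1]$ | 1 |
| variable | its lower literal | $[0,1)$ | 0 |
| | its upper literal | $(0,1]$ | 0 |

Splitting a clause into two path-like constraints is in the spirit of [7, Section 3.2] and of the protected OR vertices of [8].

Finally we add the entrance. Let $p^*=(0,\varepsilon)$ and $q^*=(0,\varepsilon-2)$. The *ramp* is the segment from $(\varepsilon,0)$ to $q^*$. The *gate* is the circular arc
$$\{p^*-2(\sin\psi,\cos\psi):0\leqslant\psi\leqslant\pi/6\}.$$
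It leads from $q^*$ to the point of the axis with $x=-1$.

### 3.3 The Workspace

There are $N+1$ residents, so $m=N+3$. Put $c_j=-4je_1$, and call the ball $c_j+B_1$ a *core*. Let $Y\subset\Pi$ consist of the notched strips, the ramp, the gate, and the segment of the axis from the gate down to $c_{2m-2}$.

Let $\theta_0=-\pi-2\pi(2m-1)$. The set $X$ is the union of $Y$, the rails over $[\theta_0,-\pi]$, the release arcs, and the cores of $c_1,\dots,c_{2m-2}$. The positions are
$$s_1=a(\theta_0),\quad s_2=b(\theta_0),\quad t_1=c_{2m-2},\quad t_2=c_{2m-3},$$
$$s_i=c_{2i-5},\quad t_i=c_{2i-4}\qquad(3\leqslant i\leqslant m).$$

Let $\delta=\min\{\delta_0,\varepsilon^4/3\}$, where $\delta_0$ is the constant of Lemma 2 below. Take a rational grid of cubes of diameter between $\delta/8$ and $\delta/4$. Compute the distance from the center of each cube to $X$ with error at most $\delta/8$. Let $\mathcal W$ be the union of the closed cubes for which the result is at most $1+\delta/2$. Then
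$$X\oplus B_1\ \subseteq\ \mathcal W\ \subseteq\ X\oplus B_{1+\delta}.$$
Since $X$ has diameter $O(N)$ and $1/\delta=O(N^4)$, this takes polynomial time.

We have $X\subseteq\mathcal F$. The open balls of radius 2 about $c_1,\dots,c_{2m-2}$ are pairwise disjoint and lie in $\mathcal W$, and $s_1,s_2$ are 6 units below the lowest center. Hence these balls are revolving areas, and only $s_1$ and $s_2$ can be cramped.

**Lemma 1.** *Let $q\in\mathcal F$.*

(i) *If $q_1>-0.99$, then $q$ is within distance $\varepsilon^2$ of $Y$.*

(ii) *If $q_1\leqslant-\frac12$, then $q$ is within distance $1.02$ of the axis.*

*Proof.* For every unit vector $\nu$ we have $q+\nu\in\mathcal W$, so some $p\in X$ is within $1+\delta$ of $q+\nu$.

For (i), take $\nu$ orthogonal to $\Pi$ and pointing away from it. All of $X\setminus Y$ has height at most $-2$, so $p\in Y$. Then $\|q-p\|^2+1\leqslant\|q+\nu-p\|^2\leqslant1+3\delta$, which proves (i).

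For (ii), note that the points of $X$ of height less than $\frac1{10}$ are within $1.001$ of the axis. If $q_1>-0.99$, apply (i). Otherwise take $\nu$ orthogonal to the axis and pointing away from it. Then $p$ has height less than $\frac1{10}$, so $q$ is within $1.001+\delta$ of the axis. ∎

## 4 Analysis of the Piston

Define two subsets of $\mathbb R^{2d}$:
$$\Sigma=\{(a(\theta),b(\theta)):\theta\leqslant-\pi\},\qquad \Sigma'=\{(a(\theta),b(\theta)):\theta\leqslant-\pi-0.01\}.$$
A pair of points is *valid* if their distance is at least 2. The next lemma says that the piston cannot leave the track before its end.

**Lemma 2.** *There are constants $r,\delta_0\in(0,10^{-3})$, depending only on $d$, such that the following holds for $\delta\leqslant\delta_0$. Every valid pair of points of $\mathcal F$ within distance $r$ of $\Sigma'$ is at distance less than $r/2$ from $\Sigma$.*

*Proof.* Let $X_\infty\supseteq X$ be the union of the rails over $(-\infty,-\pi]$, the release arcs, the cores of all $c_j$ with $j\geqslant1$, the axis, and the half-space $\{q_1\geqslant-1\}$. This closed set does not depend on the instance. Put
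$$\mathcal F_\delta=\{q:q+B_1\subseteq X_\infty\oplus B_{1+\delta}\}.$$
These sets are closed, they decrease to $\mathcal F_0$ as $\delta\to0$, and $\mathcal F\subseteq\mathcal F_\delta$.

*Step 1: for $\theta<-\pi$, the only point of $X_\infty$ within distance 1 of $\hat a(\theta)$ is $a(\theta)$, and likewise for $b$.*

For the rails this is Proposition 2(c), and for the cores it is Proposition 2(d). The axis and the half-space are excluded because the pole is at distance at least $1.999$ from the axis and has height less than $-2$.

It remains to exclude the release arcs. Outside the flat intervals the pole is at distance 2 from the axis. The arcs are at distance less than 1 from the axis, except for their initial points, which are at distance 1 from it and have height $-2$. In a flat interval the pole has height at most $-3.999$. An arc point within distance 1 of it would then need both $\sin\psi\geqslant0.49$ and $\cos\psi\geqslant0.999$, which is impossible.

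*Step 2: for $\theta<-\pi$, every valid pair in $\mathcal F_0$ that is close enough to $(a(\theta),b(\theta))$ belongs to $\Sigma$.*

Let valid pairs $(p,q)$ in $\mathcal F_0$ tend to $(a(\theta),b(\theta))$, and put $w=(p-q)/\|p-q\|$. By the definition of $\mathcal F_0$, there are $p',q'\in X_\infty$ with
$$\|p+w-p'\|\leqslant1,\qquad \|q-w-q'\|\leqslant1 .$$
Since $p+w\to\hat a(\theta)$, Step 1 gives $p'\to a(\theta)$. Similarly $q'\to b(\theta)$.

By Step 1 and Proposition 2(c), the rails are simple and disjoint, and the other parts of $X_\infty$ avoid $a(\theta)$ and $b(\theta)$. So eventually $p'=a(\theta')$ and $q'=b(\theta'')$, with $\theta',\theta''\to\theta$. By Proposition 2(b),
$$4\leqslant\|p-q\|+2=\|(p+w)-(q-w)\|\leqslant1+\|p'-q'\|+1\leqslant4 .$$
Equality holds throughout. Hence $\theta'=\theta''$, and $p+w,\,p',\,q',\,q-w$ lie on a line in this order, with gaps $1,2,1$. Thus $(p,q)=(p',q')\in\Sigma$.

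*Step 3: uniformity.* Below height $-8$ the set $X_\infty$ is periodic, and so are $\Sigma$ and $\Sigma'$. Membership in $\mathcal F_\delta$ depends only on the part of $X_\infty$ within distance 3. It therefore suffices to consider a compact part of $\Sigma'$.

By Step 2 there is an $r\in(0,10^{-3})$ such that every valid pair in $\mathcal F_0$ within $r$ of $\Sigma'$ lies in $\Sigma$. Suppose that no $\delta_0$ works for this $r$. Then a sequence of counterexamples with $\delta\to0$, translated into a bounded region, has a limit point. This limit is a valid pair in $\mathcal F_0$, within $r$ of $\Sigma'$ and at distance at least $r/2$ from $\Sigma$, a contradiction. ∎

**Lemma 3.** *Every motion from the start configuration that brings robots 1 and 2 to distance at least 3 from each other has a moment at which all residents have height greater than $-\frac34$.*

*Proof.* The piston starts in $\Sigma'$. Let $\tau_1$ be the first time at which its distance from $\Sigma'$ is $r$. By Lemma 2, it is then within $r/2$ of a pair in $\Sigma\setminus\Sigma'$. Writing $H$ for the height of robot 1, we get $H(\tau_1)>-2.02$.

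At every time up to $\tau_1$, robots 1 and 2 are within $0.002$ of the points $h(\theta)e_1\pm u_0(\theta)$, for some $\theta\leqslant-\pi$. Suppose that at such a time a resident has height exactly $H+1.3$. This is less than $-\frac12$, so the resident is within $1.02$ of the axis. Choose the sign for which $\pm u_0(\theta)$ has nonnegative inner product with its position. Its distance from the corresponding piston robot is at most
$$\sqrt{1.302^2+1.02^2+1}+0.002<2,$$
which is a collision.

All residents start above height $H+1.3$, so they stay above it. At time $\tau_1$ their heights exceed $-0.72$. ∎

## 5 Analysis of the Garage

### 5.1 Filling the Garage

**Lemma 4.** *If $\alpha$ and $\beta$ are connected in $G(\Phi)$, then the residents can move from their start positions to positions of height at least $\frac1{10}$. During this motion they stay in $Y$ and do not go below $c_{2m-5}$.*

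*Proof.* We describe the reverse motion, which empties a full garage.

A *state* assigns a value $\xi_j\in[0,1]$ to each row and a value $\eta_i\in[0,1]$ to each column. It places a robot at local coordinates $(\xi_j,\eta_i)$ of each site $(i,j)$. These $N$ robots never collide. They lie in $Y$ provided that $\xi_0\eta_0=0$ and every notch satisfies $\eta_i\in J\Rightarrow\xi_j=\chi$. We change the state continuously, one value at a time.

*Clauses.* For a clause, consider the triple formed by the values of its two columns and of its auxiliary row. Let
$$T_1=(0,\tfrac12,0),\qquad T_2=(\tfrac12,0,1),\qquad T_3=(1,1,1).$$
The triple $T_k$ satisfies the notches of the clause whenever the row of $\ell_k$ has value 1. If the rows of $\ell_k$ and $\ell_{k'}$ both have value 1, we can pass between $T_k$ and $T_{k'}$:
$$T_1\leftrightarrow(0,0,0)\leftrightarrow(0,0,1)\leftrightarrow T_2,$$
$$T_1\leftrightarrow(0,1,0)\leftrightarrow(0,1,1)\leftrightarrow T_3,$$
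$$T_2\leftrightarrow(1,0,1)\leftrightarrow(1,0,0)\leftrightarrow(1,1,0)\leftrightarrow T_3 .$$

*The full garage.* The rows of the literals true in $\alpha$, row $K$ and the trunk have value 1. Each clause uses the triple of a true literal. Each variable column has the value, 0 or 1, that lies outside the interval of its true literal. All other values are 0. The remaining resident is at $q^*$, at distance 2 from the robot at $p^*$.

*Running the formula.* The remaining resident leaves along the gate and the axis. Set the trunk to 0, then row $K$ to 0, and then the start column to 1. Now follow a path from $\alpha$ to $\beta$. To make a true literal $\ell$ false, do the following.

1. Switch each clause that uses $\ell$ to another literal, one that is true both before and after the flip.
2. Set the row of $\ell$ to 0.
3. Move the column of the variable to its other extreme.
4. Set the row of $\neg\ell$ to 1.

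Having reached $\beta$, set the goal column to 1 and then row 0 to 1.

*Evacuation.* The robot of site $(0,0)$ is now at $(\varepsilon,0)$. It leaves along the ramp, the gate and the axis. On this route $x\leqslant\varepsilon$ and $y\leqslant0$, while every robot left in the grid has $x\geqslant2+\varepsilon$ or $y\geqslant2$.

The other robots leave one at a time. Those of row 0 will move left to $(\varepsilon,0)$. Each of the rest moves left to $x=0$, descends to $(0,0)$, and goes on to $(\varepsilon,0)$. The descent keeps distance 2 from all robots in columns $i\geqslant1$. We use the following order.

1. The trunk, from bottom to top.
2. The spacer rows, each from left to right. The moving robot keeps $\eta=\eta_i$ whenever $|x-2i|\leqslant\frac12$ for a column $i\geqslant1$. It thus passes the two neighbors in that column at vertical distance 2. Elsewhere its squared distance from the robots of adjacent rows is at least $(\frac12-\varepsilon)^2+(2-\varepsilon)^2>4$.
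3. The even rows, each from left to right. The adjacent rows are now empty, so any path in the strip with non-increasing $x$ is safe. Such a path exists, since each notch can be passed at a level $\eta\notin J$. A robot that starts at the right edge of its own notch first slides vertically.

Each robot that leaves goes down the axis to the lowest vacant start position of a resident, and we label it accordingly. ∎

### 5.2 What a Full Garage Implies

We write $f\lesssim g$ if $f\leqslant g+O(N\varepsilon)$, and $f\approx g$ if both $f\lesssim g$ and $g\lesssim f$. The implied constants do not depend on $C$, and we chain only a bounded number of such relations. So for large $C$ all these errors are below $\frac1{100}$.

We say that $N$ residents, indexed by the sites, are *settled* if the local coordinates $(\xi_{ij},\eta_{ij})$ of each one at its own site lie in $[-\frac14,\frac54]^2$.

**Lemma 5.** *If all residents have height greater than $-\frac34$, then $N$ of them are settled, with $\eta_{0j}\approx1$ for all $j$.*

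*Proof.* Replace each resident by a nearest point of $Y$. By Lemma 1 these points have $x>-1$, and their mutual distances are at least $2-2\varepsilon^2$. If two of them differ by at most $3\varepsilon$ in one coordinate, they differ by at least $2-5\varepsilon^2$ in the other. We divide the points into classes.

- *Row $j$:* the points of row strip $j$ with $x>\frac32\varepsilon$. There are at most $I$, because $I(2-5\varepsilon^2)>2I-\varepsilon/2$.
- *Head:* the points on the gate, or on the ramp with $y\leqslant\varepsilon-2+5N\varepsilon^2$. This region has diameter less than $1.1$, so it holds at most one point.
- *Trunk:* all other points. They satisfy $0\leqslant x\leqslant\frac32\varepsilon$ and $\varepsilon-2+5N\varepsilon^2<y\leqslant2K+\varepsilon$. There are at most $K+1$, because $(K+1)(2-5\varepsilon^2)>2K+2-5N\varepsilon^2$.

The bounds add up to $N+1$, so all of them are attained.

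The head point is within $O(N\varepsilon^2)$ of a gate point $q=p^*-2\nu$, where $\nu=(\sin\psi,\cos\psi)$. The lowest trunk point $p$ has $y\leqslant\varepsilon+5K\varepsilon^2$, so it lies on an arm or on the ramp. It also satisfies $\|p-q\|^2\geqslant4-O(N\varepsilon^2)$. On the arms,
$$\|p-q\|^2=4+4\nu\cdot(p-p^*)+O(\varepsilon^2).$$
On the bottom arm, for $x\leqslant\frac32\varepsilon$, we have $\nu\cdot(p-p^*)\leqslant(\frac34-\frac{\sqrt3}2)\varepsilon<-\varepsilon/10$. So $p$ is not there. Nor is it on the ramp, since both endpoints of the ramp are too close to $q$ and the distance is convex. Therefore $p$ is on the left arm, and the displayed formula gives $\eta\approx1$.

The spacing now puts the $K+1$ trunk points at $\eta\approx1$ in the sites $(0,j)$. The trunk point at $(0,j)$ and the $I$ points of row $j$ have $x$-coordinates in $[0,2I+\varepsilon]$ that are at least $2-5\varepsilon^2$ apart. Hence they occupy the sites of that row, with $0\lesssim\xi\lesssim1$. ∎

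**Lemma 6.** *Suppose that a motion from the start configuration brings all residents above height $-\frac34$. Then $\alpha$ and $\beta$ are connected in $G(\Phi)$. If the total length of the motion is $\Lambda$ and $\Phi$ has $v$ variables, their distance is at most $v(2\Lambda/\varepsilon+2)$.*

*Proof.* Consider first any settled configuration. By Lemma 1 the robots are within $\varepsilon^2$ of $Y$. Two consecutive robots of a row differ by at most $2\varepsilon$ orthogonally to the row, and hence by at least $2-2\varepsilon^2$ along it. The same holds for columns. Summing these gaps, we get
$$0\lesssim\xi_{ij}\lesssim\xi_{i'j}\lesssim1\quad(i<i'),\qquad \eta_{ij}\lesssim\eta_{ij'}\lesssim1\quad(j<j').\tag{1}$$
Moreover, $\eta_{ij}\gtrsim0$ for $i\geqslant1$.

Call a notch *obeyed* if its robot has $|\xi-\chi|\leqslant0.1$. If a notch is not obeyed, then its robot has $\eta$ within $\varepsilon$ of $[0,1]\setminus J$. Together with (1), this has three consequences.

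- (O1) If a notch with $J=[0,1)$ lies below a notch with $J=(0,1]$ in the same column, one of the two is obeyed.
- (O2) In each clause column some notch is obeyed. Otherwise the outer notches would force $\eta\approx\frac12$ at the middle one, where $\eta\approx0$ or $\eta\approx1$.
- (O3) The two notches of an auxiliary row are not both obeyed.

For a literal $\ell$, let $f_\ell$ be the $\xi$-coordinate of the robot in the row of $\ell$ and the column of its variable. Call $\ell$ *asserted* if $f_\ell\geqslant0.8$. By (1), an obeyed notch with demand 1 in the row of $\ell$ implies that $\ell$ is asserted. So by (O2) and (O3), every clause contains an asserted literal. By (O1), if $\ell$ is asserted then $f_{\neg\ell}\leqslant0.1$.

Thus the assignments that make all asserted literals true form a nonempty subcube of $G(\Phi)$. Suppose that each robot moves by at most $\varepsilon/2$ between two settled configurations. Then no literal is asserted in one while its negation is asserted in the other, so the two subcubes intersect.

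Now let $\tau_1$ be a time at which all residents are above height $-\frac34$, and index $N$ of them as in Lemma 5. Let $[\tau_0,\tau_1]$ be the maximal interval ending at $\tau_1$ on which these robots are settled. They are not settled initially, so at time $\tau_0$ some local coordinate equals $-\frac14$ or $\frac54$.

At time $\tau_1$ we have $\eta_{0K}\approx1$, so the trunk notch is obeyed. By (1), the notch of the start column in row $K$ is not obeyed. By (O1), all literals true in $\alpha$ are asserted.

At time $\tau_0$, the bounds in and after (1) leave only the possibility $\eta_{0j}=-\frac14$ for some $j$. Then $\eta_{00}\approx-\frac14$, so robot $(0,0)$ is next to the ramp and $\xi_{00}\approx1$. By (1), the notch of the goal column in row 0 is not obeyed. By (O1), all literals true in $\beta$ are asserted.

Divide $[\tau_0,\tau_1]$ into finitely many intervals, in each of which every robot moves by at most $\varepsilon/2$. We obtain a chain of intersecting subcubes of $G(\Phi)$ from $\beta$ to $\alpha$. If the total length is $\Lambda$, then $2\Lambda/\varepsilon+1$ intervals suffice, and each subcube has diameter at most $v$. ∎

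## 6 Hardness and Length of Solutions

**Theorem 1.** *For every fixed $d\geqslant3$, deciding the feasibility of motion planning for unit-ball robots among polyhedral obstacles in $\mathbb R^d$ is PSPACE-complete, even if all target positions and all but two start positions have revolving areas. This remains true if these areas are pairwise disjoint and centered at their positions, and every robot on its own can reach its target. It holds for both labeled and unlabeled robots.*

*Proof.* The collision-free configurations form a semialgebraic set with a description of polynomial size, so the problem is in PSPACE [5].

For hardness, take the instance of Section 3. Since $X$ is path-connected, every robot on its own can reach its target.

Suppose that the instance has a solution, labeled or unlabeled. At its end, robots 1 and 2 are at distance at least 4. By Lemmas 3 and 6, $\alpha$ and $\beta$ are connected.

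Conversely, suppose that they are connected. The following motion is a labeled solution.

1. The residents enter the garage as in Lemma 4.
2. The piston follows the track from $\theta_0$ to $-\pi$. Its robots stay at height at most $-2$, so they meet no resident.
3. Robot 1 follows its release arc and descends the axis to $t_1$. Then robot 2 does the same and stops at $t_2$.
4. The residents reverse step 1 and return to their start positions.
5. All residents simultaneously move 4 units down the axis. ∎

**Theorem 2.** *For every fixed $d\geqslant3$ there are a constant $c>0$ and arbitrarily large solvable instances, with the restrictions of Theorem 1, in which every robot on its own has a path of length $O(m)$, but every solution has total length at least $2^{(m+n)^c}$.*

*Proof.* Take a 3-CNF formula with $v$ variables and two connected assignments at distance $2^{\Omega(\sqrt v)}$. We may assume that it has $O(v^3)$ clauses, so $m$, $n$ and $1/\varepsilon$ are polynomial in $v$. The instance is solvable by the proof of Theorem 1. By Lemmas 3 and 6, every solution has total length $2^{\Omega(\sqrt v)}$. The individual paths along the rails, the release arcs and the axis have length $O(m)$. ∎

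## 7 Conclusions and Further Research

In every fixed dimension $d\geqslant3$, and unless P = PSPACE, the assumption of Solomon and Halperin can be dropped at one position but not at two.

The main open case is the plane. Our piston relies on a screw motion, and we do not know whether a bounded number of discs can stay locked together over long distances. Is the planar problem solvable in polynomial time for every fixed number of cramped positions?

One may also ask for a trade-off with the size of the revolving areas. If they are required to have radius $R>2$, how many cramped positions can be tolerated, as a function of $R$?

## A Proof of Proposition 2

The detour resembles a three-point turn. The direction $u$ leaves the equator, climbs a small spike and comes back. Meanwhile $\mu$ goes around the origin instead of through it.

**Definition of the track.** We choose a small rational $\sigma\in(0,\frac14)$, and then a rational $\lambda>0$ that is small in terms of $\sigma$. Put
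$$\rho=\sin\sigma,\qquad\gamma=\lambda\rho^2/5,\qquad\kappa=\sqrt{2\lambda/5},$$
$$u_*=(\rho,\cos\sigma,0),\qquad o_\pm=u_*\pm\rho e_3=u_0(\pm\sigma)+\rho e_1 .$$
On the unit sphere of $\mathbb R^3$, consider the concentric circles
$$S_0=\{u:u\cdot o_+=1\},\qquad S_1=\{u:u\cdot o_+=1+\gamma\}.$$
Call the great-circle arcs issuing from their common center *meridians*. The circle $S_0$ passes through $u_*$ and $u_0(\sigma)$.

For $\theta\in[0,\sigma]$, let $u(\theta)$ traverse the following simple path, with constant speed on each of its four arcs:

1. from $u_*$ along its meridian to $S_1$;
2. along $S_1$, in the shorter direction, halfway to the meridian of $u_0(\sigma)$;
3. along a meridian back to $S_0$;
4. along $S_0$, in the same direction as before, to $u_0(\sigma)$.

For $\theta\in[-\sigma,0]$, let $u(\theta)$ be the reflection of $u(-\theta)$ in the plane $q_3=0$. For $\theta\in[\sigma,2\pi-\sigma]$, let $u=u_0$. Define
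$$\mu=\begin{cases}\lambda(u-o_-)&\text{on }[-\sigma,0],\\ \lambda(o_+-u)&\text{on }[0,\sigma],\\ \big(\lambda\rho+(1-\lambda\rho/2)\,h\big)\,e_1&\text{on }[\sigma,2\pi-\sigma],\end{cases}$$
and extend periodically. The pieces agree, since $\mu(0)=\lambda\rho e_3$ and $\mu(\pm\sigma)=\pm\lambda\rho e_1$. Note that $\mu'\cdot u=0$ wherever the derivative exists.

We claim that on $[0,\sigma]$,
$$1\leqslant u\cdot o_+\leqslant1+\gamma,\qquad u\cdot u_0'(\sigma)\leqslant0,\qquad u_3\geqslant\kappa\|u-u_*\|.\tag{2}$$
The first relation holds by construction. For the second, the plane orthogonal to $u_0'(\sigma)$ contains the meridian of $u_0(\sigma)$, and the path stays on the same side of this plane as $u_*$. For the third, we use the identity
$$\rho u_3=(u\cdot o_+-1)+\tfrac12\|u-u_*\|^2 .$$
On arc 2 the right-hand side is at least $\sqrt{2\gamma}\,\|u-u_*\|=\rho\kappa\|u-u_*\|$. On arcs 3 and 4, $\|u-u_*\|$ is bounded below in terms of $\sigma$ alone, so the inequality holds for small $\lambda$. On arc 1 we have $u=u_*\cos\psi+e_3\sin\psi$ with $\psi$ small, so $u_3=\|u-u_*\|\cos(\psi/2)$.

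The path leaves $u_*$ in direction $e_3$ and reaches $u_0(\sigma)$ in direction $u_0'(\sigma)$. Hence, at each of $\theta=0,\pm\sigma$, the two one-sided derivatives of $u$ are positive multiples of each other.

**Proof of (a).** On $[0,\sigma]$,
$$\rho^2-2\gamma\leqslant\|u-o_+\|^2=2+\rho^2-2u\cdot o_+\leqslant\rho^2.\tag{3}$$
So on $[-\sigma,\sigma]$ we have $\|\mu\|\leqslant\lambda\rho$. It follows that the track is within $O(\sigma)$ of the ideal one, uniformly in $\lambda$. The other statements follow from the definition, since $4/(2\pi-1)<1$ and $h(\pi)=2$.

**Proof of (d).** On $[\sigma,2\pi-\sigma]$, the vector $u$ is orthogonal to the axis, and $\mu$ lies on the axis at a height in $(0,4)$. This gives the claim there. On $[0,\sigma]$, we have $|\mu\cdot u|\leqslant\lambda\gamma$ by (2). Using (3),
$$\|\mu\pm2u\|^2\geqslant4+\lambda^2(\rho^2-2\gamma)-4\lambda\gamma=4+\lambda^2\rho^2(1-2\lambda)/5>4 .$$
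The interval $[-\sigma,0]$ is symmetric. On these two intervals the poles differ in height by more than 3 from the points $4je_1$ with $j\ne0$.

**Proof of (b).** Suppose first that $\theta$ is interior to $[-\sigma,0]$ or to $[0,\sigma]$. There $\mu-\lambda'u$ is constant, for $\lambda'=\pm\lambda$. Thus
$$a(\theta')-b(\theta'')=(1+\lambda')u(\theta')+(1-\lambda')u(\theta''),$$
which has norm less than 2 because $u(\theta')\ne u(\theta'')$.

For the remaining $\theta$, note that $a'\cdot(a-b)=0$. Differentiating in $\theta'$ therefore yields
$$\|a(\theta')-b(\theta'')\|^2-4=2\int_{\theta''}^{\theta'}\!\!\int_{\theta''}^{s}a'(s)\cdot b'(t)\,dt\,ds .$$
It suffices to show that every one-sided derivative of $a$ at $\theta$ has negative inner product with every one-sided derivative of $b$ at $\theta$.

At $\theta=0,\pm\sigma$, on each side $\mu'=\lambda'u'$ with $|\lambda'|<1$. So the derivatives of $a$ and those of $b$ point in opposite directions. For $\theta\in(\sigma,2\pi-\sigma)$, the inner product is $ww'-1$, where $w,w'\in[0,1)$ are one-sided speeds of $\mu$.

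**Proof of (c).** The ideal rails are simple and disjoint curves on the unit cylinder about the axis. The only point of this cylinder within distance 1 of an ideal pole is the corresponding rail point. So the ideal track satisfies (c).

By periodicity and compactness, it does so with a uniform margin, provided that we exclude pairs on the same rail with $|\theta-\theta'|<\frac14$. For small $\sigma$, our track inherits these inequalities.

Now let $0<|\theta-\theta'|<\frac14$. Put $U=u(\theta)$, $U'=u(\theta')$, $D=\|U-U'\|$ and $\Delta=\mu(\theta)-\mu(\theta')$. The two squared distances in question are
$$\|\Delta\pm(2U-U')\|^2=1+2D^2+\|\Delta\|^2\pm2\Delta\cdot(2U-U').$$
It is therefore enough to prove
$$|\Delta\cdot(2U-U')|<D^2.\tag{4}$$

If neither parameter lies in $(-\sigma,\sigma)+2\pi\mathbb Z$, then $\Delta$ is orthogonal to $U$ and $U'$, and $D>0$. So (4) holds.

Otherwise we may assume that $\theta,\theta'\in[-\frac12,\frac12]$. Cut this interval at $-\sigma,0,\sigma$ into four closed pieces. On each piece $\mu-\lambda'u$ is constant, for some $\lambda'\in\{0,\pm\lambda\}$. We distinguish two cases.

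(i) *The parameters lie in distinct, non-adjacent pieces.* Comparing third coordinates gives $D\geqslant\rho$. The left-hand side of (4) is at most $6\lambda\rho$, which is less than $\rho^2$ for small $\lambda$.

(ii) *The parameters lie in the same piece or in adjacent pieces.* Let $V=U$ in the former case. In the latter case, let $V$ be the value of $u$ at the common endpoint. Put $R=\|U-V\|$ and $R'=\|U'-V\|$. We claim that
$$0<R+R'\leqslant D/\kappa.\tag{5}$$
Positivity holds because $u$ is injective on each piece. For a single piece, $R+R'=D$. If the common endpoint is 0, add the third inequality of (2) to its mirror image.

If the common endpoint is $\sigma$, let $P$ be the one of $U,U'$ whose parameter is in $[0,\sigma]$. The other one is $V\cos\psi+u_0'(\sigma)\sin\psi$ for some $\psi\in[0,\frac12]$. Since $P\cdot V>0$ and $P\cdot u_0'(\sigma)\leqslant0$, we get $\|P-V\|\leqslant D$. Hence $R+R'\leqslant3D\leqslant D/\kappa$. The endpoint $-\sigma$ is symmetric. This proves (5).

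We have $\Delta=\lambda_1(V-U')+\lambda_2(U-V)$ with $|\lambda_1|,|\lambda_2|\leqslant\lambda$. As $U,U',V$ are unit vectors,
$$\Delta\cdot U=\tfrac12\lambda_1(D^2-R^2)+\tfrac12\lambda_2R^2 .$$
By (5), $\|\Delta\|\leqslant\lambda D/\kappa$. Also $R\leqslant R'+D$, so $2R\leqslant R+R'+D\leqslant D(1+1/\kappa)$. Therefore
$$|\Delta\cdot(2U-U')|\leqslant|\Delta\cdot U|+\|\Delta\|D\leqslant D^2\left(\frac\lambda2+\frac\lambda4\Big(1+\frac1\kappa\Big)^2+\frac\lambda\kappa\right).$$
Since $\kappa^2=2\lambda/5$, the last factor tends to $\frac58$ as $\lambda\to0$. Hence (4) holds for all sufficiently small $\lambda$. ∎
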